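# The Collision Probability of Model-Free Safety-Critical Control at Low Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free safety-critical control filters a desired velocity with a control barrier function and passes the result to a tracking controller. Its exact safety guarantee needs an exponentially decaying tracking error, which a robot that lags behind changing commands generally lacks. We analyze the unmodified method for any smooth robot whose velocity loop is exponentially stable at rest and has unit steady-state gain. The setting is one smooth barrier, a nondegenerate gradient task with small gain $K_P$, and a random start from rest away from the boundary.

Let $\alpha$ be the barrier gain. If $\alpha/K_P$ is fixed below a geometric threshold, the collision probability is at most $(CK_P)^{\Lambda_0K_P/\alpha}$, with $\Lambda_0>0$ independent of the robot. It is zero if the filter has no saddle equilibrium. In the plane and among spherical obstacles, for generic lag and $\alpha/K_P$ also below the least escape rate $\Lambda$ of a saddle, it equals $K_P^{(\Lambda+o(1))K_P/\alpha}$. Above the first threshold, a fixed fraction of starts generically collides however small $K_P$ is. A quadratic class-$\mathcal K$ function removes the gain thresholds and gives the bound $e^{-c/K_P}$.

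## I. INTRODUCTION

Many robots accept velocity commands through a controller that the user cannot modify. Molnar et al. [1] make such robots safe by filtering the command with a control barrier function (CBF) [2] designed for a single integrator. They prove safety when the tracking error decays exponentially at a rate $\lambda$ larger than the barrier gain $\alpha$, and they leave the relaxation of this assumption as future work.

The assumption is strong, because the error must decay while the command changes. Among the controllers analyzed in [1], only the one that uses the full model is shown to satisfy it for nonzero commands. The others give input-to-state safety [3], with a safe set inflated in proportion to $1/\alpha$. That guarantee deteriorates as $\alpha$ decreases, yet the recommended tuning is to choose $\alpha$ small [1], [4].

Later work has not closed this gap. Exponential convergence of the error is retained in [6], [7]. The inflation in [4] again scales with $1/\alpha$. A margin is learned in [5], and the singular perturbation theorem of [8] assumes a strictly positive margin in the barrier condition.

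This paper determines how safe the method is with no margin and no exponential tracking. We assume only that the velocity loop is smooth, is exponentially stable at rest, and has unit steady-state gain. The robot may be underactuated or nonminimum phase. It descends a potential with small gain $K_P$, subject to one smooth barrier, and starts at rest from a random point with positive clearance. We assume that the equilibria which the filter creates on the boundary [9], [10] are nondegenerate. They govern the answer in three ways.

1. **Stable equilibria set the gain condition.** It reads $\alpha<\nu K_P$, where $\nu$ is their slowest sliding rate. Under the reverse strict inequality, a fixed fraction of starts generically collides, however fast the tracking is relative to the task.
2. **Saddles set the collision probability.** Under the gain condition, the probability is zero without saddles and at most $(CK_P)^{\Lambda_0K_P/\alpha}$ otherwise. The bound is uniform as $\alpha\to0$ if the barrier has no critical point, which explains why small $\alpha$ works.
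3. **The exponent is geometric.** Suppose all saddles repel along the boundary, as in the plane or among balls. For generic lag and $\alpha/K_P<\min\{\nu,\Lambda\}$, the probability is $K_P^{(\Lambda+o(1))K_P/\alpha}$, where $\Lambda$ is computed from the obstacles and the goal alone.

The proofs borrow three classical ideas. The change of variables in Section III-B is the decoupling transformation of singular perturbation theory [11], and is akin to the capture point [12]. The volume estimates are elementary versions of the volume lemma of Bowen and Ruelle [13]. The lower bound uses Ważewski's retract argument [14].

Section II collects preliminaries. Section III states and proves the results, Section IV applies them to robots, and Section V concludes.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue outer measure. Smooth means $C^\infty$, and differential inequalities hold almost everywhere. The symbol $\Delta$ denotes the difference between two curves at the same time.

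### A. Safety Filters and Deadlocks

Let $h,U:\mathbb R^n\to\mathbb R$ be smooth, with $\nabla h\ne0$ where $h=0$. The safe set is $S=\{h\ge0\}$ and the desired direction is $-\nabla U$. For an extended class-$\mathcal K$ function $\beta$, the safety filter is

$$k(q)=\arg\min_{k}\big\{|k+\nabla U(q)|^2:\ \nabla h(q)\cdot k\ge-\beta(h(q))\big\}.\tag{1}$$

Its solution is

$$k=-\nabla U+\mu\nabla h,\qquad \mu=\frac{\max\{0,\ \nabla h\cdot\nabla U-\beta(h)\}}{|\nabla h|^2},\tag{2}$$

with $\mu=0$ where the numerator vanishes.

**Definition 1.** A *deadlock* is a point $p\in\partial S$ at which $\nabla U$ is a positive multiple of $\nabla h$. Let $M_p$ be the negative Hessian of $U|_{\partial S}$ at $p$, acting on the tangent space. The deadlock is *nondegenerate* if $M_p$ is invertible. In that case:

- It is a *sink* if $M_p$ is negative definite. The largest eigenvalue is denoted by $-\nu_p$.
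- Otherwise it is a *saddle*, and $\Lambda_p$ denotes the sum of the positive eigenvalues.
- A saddle is *repelling* if $M_p$ is positive definite.

For $n=1$, every deadlock is a sink with $\nu_p=\infty$. For $n=2$, every saddle is repelling.

### B. Growth of Volume

The filter is only Lipschitz, so we estimate volumes without Jacobians.

**Lemma 1.** *Suppose any two members of a family of absolutely continuous curves $u:[s_1,s_2]\to\mathbb R^d$ satisfy $|\Delta u'-J\Delta u|\le\ell(s)|\Delta u|$, where $J$ is a constant matrix and $\ell$ is integrable. Let $m_i$ be the volume of the set of values at time $s_i$. Then*

$$m_1e^{-d\int\ell}\le m_2\,e^{-(s_2-s_1)\operatorname{tr}J}\le m_1e^{d\int\ell}.$$

*Proof.* On a subinterval $[s_0,s_0+t]$, the curves $\tilde u=e^{-J(s-s_0)}u$ satisfy $|\Delta\tilde u'|\le e^{2|J|t}\ell|\Delta\tilde u|$. By Gronwall's inequality, the map between their endpoints is bi-Lipschitz with constant $\exp(e^{2|J|t}\int_{s_0}^{s_0+t}\ell)$. It changes volume by at most the $d$-th power of this constant, while $e^{Jt}$ multiplies volume by $e^{t\operatorname{tr}J}$. Multiply over a partition and let its mesh tend to zero. ∎

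## III. COLLISIONS IN MODEL-FREE SAFETY-CRITICAL CONTROL

A robot together with its tracking controller is a smooth system

$$\dot q=H(q,z),\qquad \dot z=F(q,z,v).\tag{3}$$

Here $q\in\mathbb R^n$ contains the coordinates on which safety depends, and $v\in\mathbb R^n$ is the commanded velocity. The vector $z$ contains all other states of the robot and its controller.

**Assumption 1 (robot).** For every $q$ we have $H(q,0)=0$ and $F(q,0,0)=0$. The matrices $A=\partial_zF$, $B=\partial_vF$ and $E=\partial_zH$, evaluated at $z=0$, $v=0$, are such that $A(q)$ is Hurwitz and $-EA^{-1}B=I$.

We call $\Theta=EA^{-2}B$ the *lag matrix*, since the linearized loop answers a slow command with $\dot q\approx v-\Theta\dot v$. The robot is *coupled* at a saddle $p$ if $\nabla h(p)\cdot\Theta(p)\hat x\ne0$ for some $\hat x$ in the unstable subspace of $M_p$. This holds for all $\Theta(p)$ outside a proper linear subspace.

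**Assumption 2 (task).** The set $\Omega=\{h\ge0,\ U\le U_0\}$ is compact with nonempty interior. In $\Omega$, the function $U$ has either no critical point or a single one, a nondegenerate interior minimum $q_g$. Every deadlock in $\Omega$ is nondegenerate and satisfies $U<U_0$.

For $U=\frac12|q-q_g|^2$, nondegeneracy holds for almost every $q_g$ [15, §6]. By compactness, $\Omega$ contains finitely many deadlocks. Among these, put

$$\nu=\min_{\text{sinks}}\nu_p,\qquad\Lambda=\min_{\text{saddles}}\Lambda_p,\qquad\min\emptyset=\infty .$$

**Problem Statement.** *Let $z(0)=0$ and let $q(0)$ be uniformly distributed in $\Omega_\delta=\{h\ge\delta,\ U\le U_0-\delta\}$. Find the probability $P$ that the robot, commanded through the filter (1), ever leaves $S$.*

### A. Control Method

The command is

$$v=K_P\,k(q).\tag{4}$$

With $U=\frac12|q-q_g|^2$ and $\beta(y)=(\alpha/K_P)y$, this is the safe velocity of [1, Example 1]. To obtain estimates that are uniform in $\alpha$, we let $\beta$ range over a family.

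**Definition 2.** Let $\mathcal B$ be a family of convex $C^2$ functions on $[0,\infty)$ with $\beta(0)=0$ and $\beta(y)>0$ for $y>0$, extended as odd functions. It is *admissible* if $\bar a=\sup_{\mathcal B}\beta'(0)$ is finite, the second derivatives are uniformly bounded, and $|\nabla h|+\beta(h)$ has a positive lower bound on $\Omega$ that is uniform over $\mathcal B$.

A single function $ay$ or $y^2$ forms an admissible family. So does $\{ay:0<a\le\bar a\}$ if $h$ has no critical point in $\Omega$.

The lower bound in Definition 2 persists on a compact neighborhood $\Omega'$ of $\Omega$. Where $\mu>0$ we have $\beta(h)<|\nabla h||\nabla U|$, so $|\nabla h|$ is bounded below there. By (2), $k$ is therefore bounded and Lipschitz on $\Omega'$, uniformly over $\mathcal B$.

The least time in which the constraint in (1) allows the clearance to fall from $\delta$ to $r$ is

$$\tau(r)=\int_r^\delta\frac{dy}{\beta(y)}.\tag{5}$$

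**Example 1 (spherical obstacle).** Let $n\ge2$ and $U=\frac12|q-q_g|^2$. Consider a ball of radius $r_o$ whose center is at distance $d_o>r_o$ from $q_g$. The only deadlock is the point of the ball farthest from $q_g$. There

$$M_p=\Big(\frac{d_o+r_o}{r_o}-1\Big)I,\qquad \Lambda=(n-1)\frac{d_o}{r_o}.$$

The mechanism behind our result can be seen informally here. Sliding around the ball costs clearance of order $K_P$. The robot can therefore collide only if it has already waited behind the ball for about $\tau(K_P)$, in time units of $1/K_P$. The starts that wait this long have volume about $e^{-\Lambda\tau(K_P)}$.

### B. Effect of Tracking Lag

From now on, Assumptions 1 and 2 hold, $\mathcal B$ is admissible, and $\varepsilon=K_P$. The letter $L$ denotes constants that depend only on the task and $\mathcal B$. Positive constants $c,C$ may also depend on the robot and $\delta$. Dependence on a radius $r$ is shown by a subscript. The parameter $\varepsilon$ is always chosen last, and every estimate is uniform over $\mathcal B$.

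For fixed $b\in(0,\delta]$, convexity gives $\tau(C\varepsilon)\ge\frac{b}{\beta(b)}\log\frac{b}{C\varepsilon}$. Since $\beta(b)\le L$, it follows that

$$1+1/\beta(b)=o(\tau(C\varepsilon))\quad\text{as }\varepsilon\to0.\tag{6}$$

Put $s=\varepsilon t$ and $w=z/\varepsilon$. A prime on a trajectory denotes $d/ds$, and $k$ stands for $k(q)$. Taylor's formula turns (3), (4) into

$$q'=Ew+\varepsilon R_1,\qquad \varepsilon w'=Aw+Bk+\varepsilon R_2,\tag{7}$$

where the $R_i$ are smooth in $(q,w,k,\varepsilon)$ and are $O(|w|^2+|k|^2)$ on bounded sets. Define

$$\xi=q-\varepsilon EA^{-1}w .$$

To first order, $\xi$ is where the robot would stop if the command were set to zero. Note that $\xi(0)=q(0)$.

**Lemma 2.** *For small $\varepsilon$, solutions started at rest satisfy the following as long as $q$ stays in $\Omega'$:*

$$|w|\le C|k|,\qquad|\xi-q|\le C\varepsilon|k|,\qquad|\xi'-k|\le C\varepsilon|k|^2,\tag{8}$$

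$$|\Delta\xi-\Delta q|+|\Delta\xi'-\Delta k|\le C\varepsilon|\Delta\xi|,\tag{9}$$

$$|\xi-q-\varepsilon\Theta(q)k|\le C\varepsilon^2|k|\quad\text{for }s\ge1.\tag{10}$$

*In particular, $|\Delta\xi'|\le L|\Delta\xi|$.*

*Proof.* Let $\Pi(q)$ solve $A^\top\Pi+\Pi A=-I$, and put $\|w\|=(w^\top\Pi(q)w)^{1/2}$. Suppose $w$ is bounded by a given constant. Then $q'$ is bounded, and for small $\varepsilon$ every solution of $\varepsilon\tilde w'=A\tilde w+f$ obeys $\varepsilon\|\tilde w\|'\le-c\|\tilde w\|+C|f|$.

Since $|k'|\le L|q'|\le C|w|$, the function $\phi=\|w\|-K|k|$ satisfies

$$\varepsilon\phi'\le-c\|w\|+C_1|k|+O(\varepsilon)(\|w\|+|k|),$$

where $c$ and $C_1$ are determined by $A$ and $B$. For $K=4C_1/c$ and small $\varepsilon$, this gives $\varepsilon\phi'\le-c\phi/2$. As $\phi(0)\le0$, we obtain $|w|\le C|k|$. By continuation, this also justifies the assumed bound on $w$.

The difference $\Delta w$ solves the same type of equation with $|f|\le C|\Delta q|+C\varepsilon|\Delta w|$. Also $|\Delta q'|\le C(|\Delta w|+|\Delta q|)$ and $\Delta w(0)=0$. The same argument applied to $\|\Delta w\|-K|\Delta q|$ gives $|\Delta w|\le C|\Delta q|$.

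Differentiating $\xi$ and using $-EA^{-1}B=I$ gives $\xi'=k+\varepsilon R$, with $R$ of the same type as the $R_i$. This proves (8). Both $R$ and $(\xi-q)/\varepsilon$ are Lipschitz in $(q,w)$, which proves (9).

Finally, $\tilde w=w+A^{-1}Bk$ has forcing $|f|\le C\varepsilon|k|$. Hence $\phi=\|\tilde w\|-K\varepsilon|k|$ obeys $\varepsilon\phi'\le-c\phi$ for large $K$. Since $|k(0)|\le e^{Cs}|k(s)|$, we get $|\tilde w|\le C\varepsilon|k|$ for $s\ge1$, which is (10). ∎

The last error in (8) is quadratic in $k$. As a result, the total loss of clearance does not grow as $\alpha$ decreases.

**Lemma 3.** *For small $\varepsilon$, a solution started at rest in $\Omega_\delta$ stays in $\Omega$ until it leaves $S$. Up to that time,*

$$U(\xi)'\le-\tfrac12|k|^2-\mu\beta(h(q)),\tag{11}$$

*and there is a function $Z>0$ with $Z(0)\ge\delta$, $\ 0\le Z-h(\xi)\le C\varepsilon$ and $Z'\ge-\beta(Z)$.*

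*Proof.* By (2), $-\nabla U\cdot k=|k|^2+\mu\beta(h)$. By (8), $U(\xi)'=\nabla U(q)\cdot k+O(\varepsilon|k|^2)$. This proves (11). Consequently $U(q)\le U_0-\delta+C\varepsilon<U_0$ and $\int|k|^2\le L$. In the same way,

$$h(\xi)'=\nabla h(q)\cdot k+O(\varepsilon|k|^2).\tag{12}$$

Take $Z=h(\xi)+C\varepsilon\big(1+\int_0^s|k|^2\big)$ with $C$ large. Then $Z>h(q)$ and $Z'\ge-\beta(h(q))\ge-\beta(Z)$. ∎

Next we examine a deadlock $p$, and write $M=M_p$. Near $p$ the constraint is active for every $\beta\in\mathcal B$. Thus $k=k_0-\beta(h)\nabla h/|\nabla h|^2$, where $k_0$ is the component of $-\nabla U$ tangent to the level sets of $h$. By the implicit function theorem, $k_0$ has exactly one nearby zero on each nearby level set.

Choose smooth coordinates $\zeta=(x,y)$ with $y=h$ in which these zeros form the line $x=0$. Arrange that, on $\partial S$, the coordinate $x$ agrees to first order at $p$ with orthonormal tangent coordinates. The field $k$ becomes

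$$X(\zeta)=\big(f(x,y)+\beta(y)g(x,y),\ -\beta(y)\big),\qquad f=Mx+O(|x||\zeta|),\tag{13}$$

with smooth $f,g$ independent of $\beta$. Hence $|X|$ is comparable to $|x|+|\beta(y)|$, and $DX$ is Lipschitz. The matrix $J=DX(0)$ is block triangular with diagonal blocks $M$ and $-\beta'(0)$.

Let $\zeta(s)$ denote the coordinates of $\xi(s)$. Write $k(q)-k(\xi)=\int_0^1Dk(\xi+t(q-\xi))\,dt\,(q-\xi)$. Then (8) and (9) give

$$\zeta'=X(\zeta)+\psi,\qquad|\psi|\le C\varepsilon|X(\zeta)|,\qquad|\Delta\psi|\le C\varepsilon|\Delta\zeta|.$$

Split $x=(x_u,x_s)$ along the positive and negative eigenspaces of $M$. Let $M_u$ be the positive block, and let $\sigma$ be the least modulus of an eigenvalue of $M$. In the box

$$N_p(r)=\{|x_u|\le r,\ |x_s|\le r,\ |y|\le r^2\}$$

we have, for small $r$ and then small $\varepsilon$,

$$|x'-Mx|\le L(r|x|+|\beta(y)|),\qquad|y'+\beta(y)|\le C\varepsilon(|x|+|\beta(y)|),\tag{14}$$

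$$|\Delta x'-M\Delta x|\le L(r|\Delta x|+|\Delta y|),\qquad|\Delta y|'\le C\varepsilon|\Delta\zeta|,\tag{15}$$

$$|\Delta\zeta'-J\Delta\zeta|\le Lr|\Delta\zeta|.\tag{16}$$

The second bound in (15) uses that $\beta$ is increasing.

**Lemma 4.** *There is $r_0>0$, depending only on the task and $\mathcal B$, such that the following hold for $r\le r_0$ and small $\varepsilon$.*

*(a) In $N_p(r)$, the function $V=|y|-C_1\varepsilon(|x_u|-|x_s|)$ satisfies $V'\le-(1-C\varepsilon)\beta(|y|)$ for a suitable $C_1$. A solution in $N_p(r)$ with $|y|\le r^2/2$ can leave only through the face $|x_u|=r$, on which $|x_u|'>0$.*

*(b) For two solutions in $N_p(r)$, the cone $|\Delta x_s|\le|\Delta x_u|$, $\ |\Delta y|\le\sqrt\varepsilon\,|\Delta x_u|$ is forward invariant. In this cone, $|\Delta x_u'-M_u\Delta x_u|\le Lr|\Delta x_u|$.*

*(c) If $p$ is a sink with $\bar a<\nu_p$, there is a constant $K$ with the following property. A solution that is in $N_p(r/2)$ with $y\ge K\varepsilon$ has $h(q)>0$ from then on and converges to $p$.*

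*Proof.* (a) By (14),

$$(|x_u|-|x_s|)'\ge\tfrac\sigma2|x|-L\beta(|y|),\qquad |y|'\le-(1-C\varepsilon)\beta(|y|)+C\varepsilon|x|.$$

Combining these gives the bound on $V'$. Thus $|y|$ never increases by more than $C\varepsilon$. On the face $|x_u|=r$ we have $|x_u|'\ge\sigma r-Lr^2>0$. On the face $|x_s|=r$ we likewise have $|x_s|'<0$.

(b) In the cone, the first right side in (15) is at most $Lr|\Delta x_u|$. Hence $|\Delta x_u|'\ge\frac\sigma2|\Delta x_u|$, whereas $|\Delta x_s|'\le Lr|\Delta x_u|$ and $|\Delta y|'\le C\varepsilon|\Delta x_u|$. Both boundaries of the cone are therefore crossed inward.

(c) By (a), the solution stays in $N_p(r)$. Fix $\bar a<a_1<\nu_1<\nu_p$. By (14), $|x|'\le-\nu_1|x|+L|\beta(y)|$. For $0\le y\le r^2$ we have $\beta(y)\le(\bar a+Lr^2)y$. While $\phi=y-K\varepsilon|x|$ is nonnegative, it therefore satisfies

$$\phi'\ge-a_1y+(K\nu_1-C)\varepsilon|x|\ge-a_1\phi,$$

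provided $K(\nu_1-a_1)\ge C$. So $\phi$ stays positive. For large $K$, (8) then gives $h(q)\ge y-C\varepsilon(|x|+\beta(y))>0$.

By (a), $\int\beta(y)<\infty$. As $y$ is Lipschitz, $y\to0$, and hence $x\to0$. ∎

### C. Main Result

Call a start *successful* if $h(q)>0$ for all time and $q$ converges to $q_g$ or to a sink.

**Theorem 1.** *Fix a task satisfying Assumption 2 and an admissible family $\mathcal B$. There are $\delta_0,\Lambda_0>0$ with the following property. For every $\delta\in(0,\delta_0]$, every robot satisfying Assumption 1 and every $\eta>0$, there are $c,C,\varepsilon_0>0$ such that, for all $0<K_P\le\varepsilon_0$ and all $\beta\in\mathcal B$:*

*(i) If $\bar a<\nu$, then*
$$P\le\exp\big(-\Lambda_0\,\tau(CK_P)\big).$$
*If in addition there is no saddle, every start in $\Omega_\delta$ is successful.*

*(ii) If there are saddles, all of them are repelling, and $\bar a<\min\{\nu,\Lambda\}$, then*
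$$P\le\exp\big(-(\Lambda-\eta)\,\tau(CK_P)\big).$$

*(iii) If the robot is coupled at a saddle $p$, then*
$$P\ge\exp\big(-(\Lambda_p+\eta)\,\tau(cK_P)\big).$$

*The bounds in (i) and (ii) also hold for the probability of an unsuccessful start.*

*Proof.* Shrink $r_0$ so that the boxes are disjoint, avoid $q_g$, and lie in $\{U<U_0\}$ and in the interior of $\Omega'$. Below, $r_0$ is also taken small enough to absorb terms $Lr_0$. Choose $\delta_0\le r_0^2/4$ so that $U\le U_0-\delta_0$ on the boxes and $\operatorname{vol}\Omega_{\delta_0}>0$.

**Step 1: failure takes a long time.** In Steps 1–4, assume $\bar a<\nu$ and fix $r\le r_0$.

If $q_g$ exists, let $G$ be a small component of a sublevel set of $U$ around it, contained in the interior of $\Omega$. Otherwise let $G=\emptyset$. By (11), $\xi$ cannot leave $G$. Since $|k|+\mu|\nabla h|\ge|\nabla U|$, (11) also shows that $q$ then spends finite time outside each neighborhood of $q_g$. So $U(\xi)$ decreases to $U(q_g)$, and the start is successful.

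Take $K$ as in Lemma 4(c), and so large that $h(\xi)\ge K\varepsilon$ implies $h(q)>0$. Let $s_*\le\infty$ be the first time at which $\xi\in G$, or $\xi\in N_p(r/2)$ for a sink $p$, or $h(\xi)=K\varepsilon$. The robot is safe up to $s_*$. If one of the first two events occurs at $s_*$, the start is successful. Call all other starts *bad*.

By Lemma 3, $\frac{d}{ds}\tau(Z)\le1$ and $\tau(Z(0))\le0$. Every bad start therefore has

$$s_*\ge\tau_*:=\tau(C\varepsilon).$$

**Step 2: nearly all of this time is spent at saddles.** A *visit* to a saddle $p$ begins when $\xi$ is in $N_p(r/2)$. It ends when $|x_u|=r$, or at $s_*$. By Lemma 4(a), $\xi$ stays in $N_p(r)$ during the visit.

Going from $|x_u|=r/2$ to $|x_u|=r$ takes time at least $1/L$, during which $|k|\ge r/L$. By (11), this lowers $U(\xi)$ by at least $r^2/L$. The number of visits is thus at most an integer $N$ that depends only on the task, $\mathcal B$ and $r$.

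Outside visits and before $s_*$, the point $q$ stays a fixed distance from $q_g$ and from all deadlocks. On $\partial S\cap\Omega$, the field $k$ is independent of $\beta$ and vanishes only at deadlocks. By the uniform Lipschitz bound, there is $b=b_r\in(0,\delta]$ such that $|k|\ge b$ at these times whenever $h(q)\le b$. When $h(q)>b$, use $|k|+\mu|\nabla h|\ge|\nabla U|\ge c$ instead.

In both cases, (11) gives $U(\xi)'\le-c_r\beta(b)$. By (6), the total time outside visits is $o(\tau_*)$. If there is no saddle, there is consequently no bad start.

**Step 3: proof of (i).** Consider the compact set of starts that are safe on $[0,j+t]$ and have $\xi\in N_p(r)$ throughout $[j,j+t]$, where $p$ is a saddle. Slice the set of their values $\zeta(j)$ by fixing $(x_s,y)$.

Any two solutions in one slice are in the cone of Lemma 4(b). Their values $x_u(j+t)$ lie in a ball of radius $r$. By Lemma 1, each slice has volume at most $Le^{-(\Lambda_p-Lr)t}$. Apply Fubini's theorem, and then Lemma 1 on $[0,j]$ with the zero matrix. This set of starts has volume at most

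$$L\exp(L_1j-\Lambda t/2),\tag{17}$$

where $L_1$ depends only on the task and $\mathcal B$. Letting $t\to\infty$ shows that the starts with $s_*=\infty$ form a null set.

Now take $r=r_0$, $\ R=2(L_1+1)/\Lambda$ and $\theta=\frac12(R+2)^{-N}$. We claim that every bad start has a visit that begins at some time $s$ and lasts at least $Rs+\theta\tau_*$.

Suppose not. Let $t_i$ be the end of the $i$-th visit, with $t_0=0$. The time outside visits is at most $\theta\tau_*$ for small $\varepsilon$, so

$$t_i+2\theta\tau_*\le(R+2)(t_{i-1}+2\theta\tau_*).$$

This gives $s_*<2\theta\tau_*(R+2)^N=\tau_*$, a contradiction.

Apply (17) with $j=\lceil s\rceil$ and $t=R(j-1)+\theta\tau_*-1$, and sum over $j$ and $p$. The bad starts have volume at most $Ce^{-\Lambda\theta\tau_*/2}$. Thus (i) holds with $\Lambda_0=\Lambda\theta/4$.

**Step 4: proof of (ii).** Put $a=\beta'(0)$ and $\eta_1=\frac14\min\{\eta,\Lambda-\bar a\}$. Choose $r$ so that $nLr\le\eta_1$ for the constant in (16).

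Take a bad start with finite $s_*$, and let $j=\lfloor s_*\rfloor\ge\tau_*-1$. Since $Z'\ge-LZ$, we have

$$0\le h(\xi(j))\le Z(j)\le e^LZ(s_*)\le C\varepsilon .$$

So $\xi(j)$ lies in a fixed layer of volume at most $C\varepsilon$.

The *itinerary* of the start lists the saddles visited and the time intervals of the visits, rounded inward to integer endpoints. Empty intervals are dropped. For given $j$ there are at most $C_r(j+1)^{2N}$ itineraries. By Step 2, the rounded intervals cover all of $[0,j]$ except for a length $o(\tau_*)$.

Apply Lemma 1 to the starts with a given $j$ and itinerary. At a repelling saddle, $\operatorname{tr}J\ge\Lambda-a$. By (16), volume grows at rate at least $\Lambda-a-\eta_1$ on the rounded intervals. Elsewhere the rate is at least $-L$, and the changes of coordinates cost a factor $C_r$. The bad starts therefore have volume at most

$$\sum_{j\ge\tau_*-1}C_r(j+1)^{2N}\,\varepsilon\,e^{-(\Lambda-a-\eta_1)j+o(\tau_*)}\le\varepsilon\,e^{-(\Lambda-a-3\eta_1)\tau_*}.$$

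Since $\beta(y)\ge ay$, we have $\varepsilon e^{a\tau_*}\le C$. This proves (ii).

**Step 5: proof of (iii).** The matrix $M$ maps its unstable subspace onto itself. By coupling, that subspace contains a unit vector $\hat x$ with

$$\gamma:=\nabla h(p)\cdot\Theta(p)M\hat x>0 .$$

Choose $\rho>0$ small, and then $r\le\min\{\rho^2,\delta\}$ small. The constants $L,C$ below do not depend on $\rho$ or $r$. Set

$$s_1=\frac4{\beta(r^3)},\qquad s_0=\frac6\sigma\log\frac1r,\qquad T=s_1+2s_0+\frac{\tau(r\varepsilon)}{1-C\varepsilon},$$

with $C$ from Lemma 4(a). By (6), $T=(1+o(1))\tau(r\varepsilon)$.

Fix initial values $|x_s|\le r_0$ and $y\in[\delta,2\delta]$. The starts with these values and $|x_u|\le r_0$ lie in $\Omega_\delta$. Map $x_u(0)$ to the value of $x_u$ at time $T$ or at the exit from $N_p(r_0)$, whichever comes first. By Lemma 4(a), this is a continuous map of the ball to itself that fixes its boundary. It is therefore onto.

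We obtain a family of solutions that stay in $N_p(r_0)$ on $[0,T]$ and whose values $x_u(T)$ fill the ball $|x_u-\rho\hat x|\le\rho^2$. We show that all of them collide.

By Lemma 4(a), $|y|\le2r^3$ on $[s_1,T]$. On this interval,

$$|x(s)|\le L\,\omega(s),\qquad\omega(s)=e^{-\sigma(s-s_1)/2}+\rho\,e^{-\sigma(T-s)/2}+r^3.\tag{18}$$

To see this, apply variation of constants to (14), forward from $s_1$ for $x_s$ and backward from $T$ for $x_u$. Since $\omega(t)\le e^{\sigma|t-s|/2}\omega(s)$, the number $m=\sup|x|/\omega$ satisfies $m\le L+Lr_0m$. This gives (18).

On $I=[s_1+s_0,T-s_0]$ we thus have $|x|\le Lr^3$. Hence $\zeta\in N_p(r)$ and $\big|V-|y|\big|\le r\varepsilon$ there. While $V>r\varepsilon$, it follows that $V'\le-(1-C\varepsilon)\beta(V-r\varepsilon)$. At the beginning of $I$ we have $V-r\varepsilon\le\delta$. By the choice of $T$,

$$|y(T-s_0)|\le3r\varepsilon .$$

On $[T-s_0,T]$, (18) gives $\int|k|^2\le L\rho^2$ and $\zeta\in N_p(L\rho)$. Using (14) with radius $L\rho$, we get $|x_s(T)|\le L\rho^2$. Therefore

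$$k(q(T))=\rho M\hat x+O(\rho^2).$$

Suppose the robot were safe on $[0,T]$. The constraint is active, so (12) gives $y'\le C\varepsilon|k|^2$. Hence $y(T)\le C\varepsilon\rho^2$. By (10),

$$h(q(T))=y(T)-\varepsilon\,\nabla h\cdot\Theta k+O(\varepsilon^2)\le\varepsilon(C\rho^2-\gamma\rho)+O(\varepsilon^2)<0$$

for small $\rho$ and $\varepsilon$. This is a contradiction, so every member of the family collides.

Any two members start in the cone of Lemma 4(b). Apply Lemma 1 to $x_u$, with $\ell=Lr$ on $I$ and $\ell=Lr_0$ elsewhere. The initial values $x_u(0)$ have volume at least

$$\exp\big(-(\Lambda_p+Lr+o(1))\,\tau(r\varepsilon)\big).$$

The colliding starts form a relatively open set, so we may integrate over $(x_s,y)$. Taking $Lr<\eta/2$ and $c=r$ proves (iii). ∎

Evaluating (5) gives explicit laws.

**Corollary 1.** *In the setting of Theorem 1, the following hold for small $K_P$.*

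*(a) Let $\mathcal B$ consist of linear functions $\beta(y)=(\alpha/K_P)y$, with $\bar a<\nu$. Then $P\le(CK_P)^{\Lambda_0K_P/\alpha}$.*

*(b) Suppose also that the hypotheses of Theorem 1(ii) hold and that the robot is coupled at a saddle with $\Lambda_p=\Lambda$. Then, uniformly over $\mathcal B$,*
$$P=K_P^{\,(\Lambda+o(1))K_P/\alpha}\qquad\text{as }K_P\to0.$$

*(c) For $\beta(y)=y^2$ on $y\ge0$, we have $P\le e^{-c/K_P}$ with no condition on $\nu$ or $\Lambda$. If the robot is coupled at some saddle, then also $P\ge e^{-C/K_P}$.*

*Proof.* In the linear case, $\tau(r)=(K_P/\alpha)\log(\delta/r)$. In the quadratic case, $\bar a=0$ and $\tau(r)=1/r-1/\delta$. ∎

**Remark 1.** Suppose $h$ has no critical point in $\Omega$, and fix $\bar a<\nu$. Then one threshold $\varepsilon_0$ serves all $\alpha\le\bar aK_P$. For a fixed robot and a fixed small $K_P$, we obtain $P\le e^{-c/\alpha}$ as $\alpha\to0$. This justifies the tuning advice of [1] outside an exponentially small set of starts. By (iii), that set is never empty if the robot is coupled at a saddle.

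If $h$ has critical points, the same conclusion holds for the admissible family $ay+\beta_0(y)$. Here $\beta_0$ is a fixed convex $C^2$ function with bounded second derivative that vanishes on $[0,\delta]$ and is positive at the critical values of $h$ in $\Omega$.

**Remark 2.** We do not determine the exact exponent when some saddle is not repelling. Such a saddle can concentrate trajectories near the stable manifold of the next one, as happens in gradient descent [16]. The factor $\theta$ in Step 3 allows for this.

### D. Effect of a Large Barrier Gain

The condition $\bar a<\nu$ does not involve the tracking rate, and faster tracking cannot replace it.

**Theorem 2.** *Let the task satisfy Assumption 2. Let $p\in\Omega$ be a sink at which $-\nu_p$ is a simple eigenvalue of $M_p$, with eigenvector $\hat x$. Let $\{\beta\}$ be admissible with $\beta'(0)>\nu_p$. For every sufficiently small $\delta$ there is $c_0>0$ such that every robot satisfying Assumption 1 and $\nabla h(p)\cdot\Theta(p)\hat x\ne0$ has $P\ge c_0$ for all sufficiently small $K_P$.*

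*Proof.* Put $a=\beta'(0)$, and choose the sign of $\hat x$ so that $\nabla h(p)\cdot\Theta(p)\hat x>0$. The matrix $J$ has the eigenvector $(\hat x,0)$ with eigenvalue $-\nu_p$. All its other eigenvalues are strictly smaller.

Write $\zeta=u\,(\hat x,0)+\zeta_\perp$, with $\zeta_\perp$ in the complementary invariant subspace. Give that subspace an inner product in which $J$ contracts at a rate $\nu_1>\nu_p$. We have

$$|\zeta'-J\zeta|\le(L|\zeta|+C\varepsilon)|\zeta| .$$

For a small $\rho$ independent of the robot, and small $\varepsilon$, the set $\{|\zeta_\perp|<u<\rho\}$ is therefore forward invariant. In it, $u\to0$ exponentially, and

$$(|\zeta_\perp|/u)'\le-(\nu_1-\nu_p)|\zeta_\perp|/u+C(u+\varepsilon).$$

This set is open and meets $\{y=0\}$. For small $\delta$ and either sign of $\hat x$, it thus contains a fixed fraction $c_0$ of $\Omega_\delta$. We show that each such start collides.

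For large $s$ we have $|\zeta_\perp|\le C\varepsilon u$. Consequently $u'/u=-\nu_p+O(\varepsilon)$ and $k=-\nu_pu\hat x+O(\varepsilon u)$. By (10),

$$h(q)\ge y+c\varepsilon u .$$

Suppose the robot is safe forever. The constraint is active and $\beta(h)\ge ah$, so (12) gives

$$y'\le-a\,h(q)+C\varepsilon u^2 .$$

This has two consequences. First, $y'\le C\varepsilon u^2$ and $y\to0$, so $y\ge-C\varepsilon u^2$. Second, for large $s$,

$$(y/u)'\le-(a+u'/u)(y/u)-c\varepsilon,\qquad0<a+u'/u<a .$$

Since $y/u\ge-C\varepsilon u$ and $u\to0$, the right side is eventually at most $-c\varepsilon/2$. Thus $y/u\to-\infty$, which contradicts the first consequence. ∎

Together, the two theorems identify the tasks on which the method is exactly safe for all robots.

**Corollary 2.** *Let the task satisfy Assumption 2. If $n\ge3$, suppose also that $-\nu_p$ is simple at each sink. Let $\{\beta\}$ be admissible with $\beta'(0)\ne\nu$, and let $\delta$ be small. The following are equivalent.*

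*(a) For every robot satisfying Assumption 1, no start in $\Omega_\delta$ collides once $K_P$ is small enough.*

*(b) There is no saddle, and $\beta'(0)<\nu$.*

*Proof.* Theorem 1(i) shows that (b) implies (a). The point mass $D\ddot q=v-\dot q$ has $\Theta=D$, an arbitrary positive definite matrix. If (b) fails, $D$ can be chosen so that Theorem 1(iii) or Theorem 2 applies. ∎

## IV. APPLICATIONS TO FULLY ACTUATED AND UNDERACTUATED ROBOTS

### A. Fully Actuated Robots

**Example 2 (D controller with gravity compensation).** Consider

$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=u,\qquad u=G(q)-\kappa K_D(\dot q-v),$$

with $K_D$ positive definite. This is the second controller of [1, Proposition 1], and its rate $\lambda$ is proportional to $\kappa$. For $\kappa=1$, Assumption 1 holds with $z=\dot q$ and $\Theta=K_D^{-1}D(q)$.

After rescaling time, a general $\kappa$ amounts to dividing both $K_P$ and $\alpha$ by $\kappa$. Our results therefore describe the limit $\lambda\to\infty$ at fixed $K_P$ and $\alpha$. Under the hypotheses of Corollary 1(b),

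$$P=\lambda^{-(\Lambda+o(1))K_P/\alpha}.$$

Among disjoint balls there are no sinks, and Example 1 gives $\Lambda=(n-1)\min d_o/r_o$. For a disc whose center is three radii from the goal, and $K_P/\alpha=3.5$, the exponent is $10.5$. The double integrator of [1, Example 1] has a scalar $\Theta$ and is not coupled, so only the upper bounds apply to it.

**Example 3 (flat wall).** In Example 2, take $n=2$, $K_D=I$ and a constant $D$ with $D_{12}\ne0$. Let $h=q_2$ and $U=\frac12|q-q_g|^2$, with the goal behind the wall. There is one sink, with $\nu=1$, and no saddle. Fix a small $\delta$.

If $\alpha<K_P$, no start in $\Omega_\delta$ collides for large $\lambda$. If $\alpha>K_P$, a fixed fraction collides for every large $\lambda$. Thus $\lambda>\alpha$ does not imply safety for this controller. This is consistent with [1, Theorem 3], whose tracking hypothesis is not met.

### B. Underactuated Robots

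**Example 4 (convex safe sets).** Let $S$ be convex and $U=\frac12|q-q_g|^2$, with $q_g\notin\partial S$. Every deadlock has $M_p\le-I$, so there is no saddle and $\nu\ge1$. For any fixed ratio $\alpha/K_P<1$ and small $K_P$, every robot satisfying Assumption 1 is exactly safe from all of $\Omega_\delta$. Undershoot, overshoot and coupling between axes are all allowed.

**Example 5 (planar Segway).** In [1, Example 2], let $q$ be the wheel position, and let $z$ contain the pitch and the two velocities. Take $h=p_{\max}-q$ and $U=-q$, so that $K_P$ is the desired speed. Suppose the feedback gains stabilize the linearization and give a positive steady-state gain. After that constant is absorbed into $v$, Assumption 1 holds.

Here $n=1$, so there is no saddle and $\nu=\infty$. For bounded $\alpha/K_P$ and small desired speed, Theorem 1(i) shows that a Segway started at rest in $\Omega_\delta$ converges to the wall without touching it. Its nonminimum phase response does not affect this conclusion.

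## V. CONCLUSIONS

We analyzed model-free safety-critical control without a margin and without exponential tracking. For smooth, stable velocity loops with unit steady-state gain and for nondegenerate gradient tasks at low gain, safety is governed by the deadlocks of the filter. Sinks impose the condition $\alpha<\nu K_P$. Saddles cause collisions for generic lag, with a probability that is exponentially small in the time the barrier needs to reduce the clearance to the size of the tracking error. When all saddles are repelling and $\alpha/K_P<\min\{\nu,\Lambda\}$, the rate is exactly $\Lambda$ for generic lag.

The results count every exit from the safe set, however shallow. The threshold on $K_P$ depends on the robot and was not computed. Nonsmooth barriers, unicycle reduced-order models and stepping gaits are not covered, and the exact exponent for saddles that are not repelling remains open.
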